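\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Dynamic Models of\\ Expected Shortfall and Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patton, Ziegel and Chen (2017) estimate dynamic models for Expected Shortfall and Value-at-Risk by minimizing a loss function that is neither smooth nor convex. They derive asymptotic normality from a stochastic equicontinuity result of Huber and Weiss. We give a short proof that needs no result of that kind. The loss is the larger of two smooth functions, so adding a quadratic makes it convex. It is then enough to expand the objective along finitely many rays, and on each ray one variance bound controls all distances from the true parameter. The rate of convergence and the limit distribution follow together, with no mixing condition and with fewer moments.
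\end{abstract}

\noindent\textbf{Keywords:} M-estimation, weak convexity, martingale differences, tail risk.

\noindent\textbf{J.E.L. codes:} C13, C22, C58.

\section{Introduction}

Bank regulators now measure market risk by Expected Shortfall (ES) as well as by Value-at-Risk (VaR), and time series models for both are in wide use. If a return $Y_t$ has a continuous distribution $F_t$ given past information $\F_{t-1}$, the two measures at level $\alpha$ are
\begin{equation}
\mathrm{VaR}_t=F_t^{-1}(\alpha),\qquad \mathrm{ES}_t=\E[Y_t\mid Y_t\le \mathrm{VaR}_t,\F_{t-1}].
\end{equation}
Fissler and Ziegel (2016) found loss functions whose expectation is minimized by this pair. Patton, Ziegel and Chen (2017), henceforth PZC, use one of them to estimate nonlinear dynamic models. Their main theoretical result, Theorem 2 of that paper, is that the estimator is asymptotically normal.\footnote{All references to PZC are to the version of July 2017.}

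The obstacle to a textbook proof is that the score jumps whenever the fitted VaR crosses an observation. PZC appeal to Lemma A.1 of Weiss (1991), a version for mixing data of an argument of Huber (1967). That argument bounds the score process uniformly by cutting a neighborhood of the true parameter into a growing number of cubes of many sizes. To apply it, PZC prove six further lemmas. These include an approximate first-order condition and two moment bounds for local suprema of the score, each split into six terms.

We make two contributions. The first is a proof that replaces both the Huber--Weiss result and the verification of its conditions. The loss is the maximum of two smooth functions of the parameter. It is therefore \emph{weakly convex}, meaning that it becomes convex when a quadratic is added, and a weakly convex function that is small on a fixed finite grid is small between the grid points. On the ray through a grid point, the error in the quadratic expansion of the objective is, up to a cubic term, the integral of a martingale average, which we bound through its variance. It remains to complete a square. We never take a supremum of the score or use a first-order condition, and the probabilistic tools are the inequalities of H\"older, Jensen and Markov and the orthogonality of martingale differences.

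The second contribution is that the proof needs less. PZC's mixing assumption is not used, because the law of large numbers that they assume for the loss already implies one for the Hessian. Several of their moment conditions are relaxed or dropped. We also verify that the score variance is uniformly nonsingular, as the normalization in the theorem requires.

Earlier work on related models mostly follows Huber (1967). Examples are Engle and Manganelli (2004) for dynamic quantiles, Dimitriadis and Bayer (2019) for VaR-ES regression, and Dimitriadis and Hoga (2022) for CoVaR. Noh and Lee (2015) avoid mixing in quantile models by extending Huber's lemma to ergodic data. Oberhofer and Haupt (2016) treat nonlinear quantile regression with mixing errors through a local expansion of the objective. Cai, Tan and He (2026) study a different, two-step, estimator of dynamic ES models, again using stochastic equicontinuity.

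Our proof is closest to the convexity method of Andersen and Gill (1982), Haberman (1989), Pollard (1991), Niemiro (1992) and Hjort and Pollard (1993), recently developed by Brunel (2025). That method requires a convex objective. Our Lemma \ref{lemGrid} is the grid argument behind Pollard's convexity lemma, with a quadratic added. The use of monotone subgradients to bound a variance is in the spirit of Niemiro (1992), the integral form of the remainder is familiar from Knight (1998), and the final completion of the square is that of Pollard (1985). Weak convexity of a maximum of smooth functions is standard in optimization; Davis and Drusvyatskiy (2018) and Ruan (2024) use weak convexity to study uniform convergence of empirical subgradients. For a convex objective it suffices to work at distance $T^{-1/2}$ from the true parameter, but for a weakly convex one it does not. What we add is to apply the grid argument at the \emph{random} distance set by the estimator itself. This is made possible by the weighted integral in Lemma \ref{lemRay}, which takes the place of the usual sum over dyadic shells.

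Section \ref{sMODELS} describes the models and the loss, Section \ref{sTHEORY} states the assumptions and theorems, and Section \ref{sCONC} concludes. Appendix A contains the proofs, and Appendix B the calculations that are specific to the loss function.

\section{Dynamic models and the FZ0 loss function}\label{sMODELS}

Fix $\alpha\in(0,1/2)$. Let $Y_t$ be adapted to a filtration $\{\F_t\}$, with distribution function $F_t$ and density $f_t$ given $\F_{t-1}$, and write $\E_{t-1}$ for the conditional expectation. A model consists of $\F_{t-1}$-measurable functions $v_t(\theta)$ and $e_t(\theta)<0$ of a parameter $\theta\in\Theta\subset\mathbb{R}^p$. They may depend on the whole past and on covariates. As in PZC, the model is correctly specified: $(\mathrm{VaR}_t,\mathrm{ES}_t)=(v_t(\theta^0),e_t(\theta^0))$ for all $t$. The estimator $\hat\theta_T$ is a measurable minimizer over $\Theta$ of $L_T(\theta)=T^{-1}\sum_{t=1}^T\ell_t(\theta)$, where $\ell_t$ is the ``FZ0'' loss
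\begin{equation}\label{eqLoss}
\ell_t(\theta)=-\frac{1}{\alpha e_t(\theta)}\mathbf{1}\{Y_t\le v_t(\theta)\}\,(v_t(\theta)-Y_t)+\frac{v_t(\theta)}{e_t(\theta)}+\log(-e_t(\theta))-1.
\end{equation}

For $i\in\{0,1\}$, let $\ell_t^i$ be the same expression with the indicator replaced by the constant $i$. Since $e_t<0$, the difference $\ell^1_t-\ell^0_t$ has the sign of $v_t-Y_t$. Hence
\begin{equation}\label{eqMax}
\ell_t=\max\{\ell_t^0,\ell_t^1\},
\end{equation}
and the indicator selects a branch that attains the maximum. Each branch is as smooth as the model. Writing gradients as columns and suppressing $\theta$,
\begin{equation}\label{eqScore}
\nabla\ell_t^i=a_t\Big(\frac{i}{\alpha}-1\Big)+b_t\Big(\frac{i}{\alpha}(v_t-Y_t)-v_t+e_t\Big),
\qquad a_t=\frac{\nabla v_t}{-e_t},\quad b_t=\frac{\nabla e_t}{e_t^2}.
\end{equation}
The score $g_t(\theta)$ of PZC is (\ref{eqScore}) with $i=\mathbf{1}\{Y_t\le v_t(\theta)\}$. The limit distribution involves the matrices
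\begin{gather}
d_t=\left[\frac{f_t(v_t)}{-\alpha e_t}\nabla v_t\nabla v_t'+\frac{1}{e_t^2}\nabla e_t\nabla e_t'\right]_{\theta=\theta^0},\\
D_T=\frac1T\sum_{t=1}^T\E[d_t],\qquad A_T=\frac1T\sum_{t=1}^T\E[g_t(\theta^0)g_t(\theta^0)'].
\end{gather}

\section{Asymptotic theory for the estimator}\label{sTHEORY}

We keep the lettering of PZC's assumptions. Conditions on random quantities hold almost surely and for all $t$, and $\|\cdot\|$ is the Euclidean or operator norm.

\begin{assumption}
(A) Each $\ell_t(\theta)$ is integrable, and $\sup_{\theta\in\Theta}|L_T(\theta)-\E L_T(\theta)|\pto0$.

(B) (i) $\Theta$ is compact. (ii) $F_t$ has a finite mean and a unique $\alpha$-quantile. (iii) $v_t$ and $e_t$ are continuous in $\theta$. (iv) If $(v_t(\theta),e_t(\theta))=(v_t(\theta^0),e_t(\theta^0))$ a.s.\ for all $t$, then $\theta=\theta^0$.

(C) Either $\E L_T$ is a function $Q$ that does not depend on $T$, or it converges uniformly to a continuous function $Q$ whose only minimizer is $\theta^0$.
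\end{assumption}

\begin{theorem}[Consistency]\label{thmC}
Under Assumption 1, $\hat\theta_T\pto\theta^0$.
\end{theorem}

Part (C) spells out a convention of PZC. They assume that $Y_t$ is stationary and obtain consistency from Theorem 2.1 of Newey and McFadden (1994), with $\E L_T$ in the role of the fixed limit function of that theorem. Some such convention is unavoidable: Appendix B.3 shows that without it their Theorems 1 and 2 both fail. We use (C) only for consistency, and Theorem \ref{thmAN} also says exactly what is true without it.

\begin{assumption}
There are constants $K<\infty$ and $\delta\in(0,1)$ for which the following hold.

(A) $v_t$ and $e_t$ are twice continuously differentiable in $\theta$, and $v_t(\theta^0)\le0$.

(B) (i) $f_t\le K$ and $|f_t(y)-f_t(y')|\le K|y-y'|$. (ii) $\E|Y_t|^3\le K$.

(C) On an open neighborhood $\N\subset\Theta$ of $\theta^0$ we have $|1/e_t|\le K$ and
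\[
|v_t|\le V_t,\quad\|\nabla v_t\|\le V_{1t},\quad\|\nabla e_t\|\le H_{1t},\quad\|\nabla^2v_t\|\le V_{2t},\quad\|\nabla^2e_t\|\le H_{2t},
\]
where the bounds are $\F_{t-1}$-measurable and free of $\theta$.

(D) The following have expectation at most $K$: (i) $V_{1t}^3$, $H_{1t}^3$, $V_{2t}^{3/2}$ and $H_{2t}^{3/2}$; (ii) $V_t^{2+\delta}V_{1t}H_{1t}^{2+\delta}$; (iii) $H_{1t}^{3+\delta}|Y_t|^{2+\delta}$.

(E) The smallest eigenvalue of $D_T$ is bounded away from zero for large $T$.

(F) The score obeys the central limit theorem: $A_T^{-1/2}T^{-1/2}\sum_{t=1}^Tg_t(\theta^0)\dto N(0,I)$.
\end{assumption}

This is implied by Assumption 2 of PZC. They ask for $4+\delta$ moments in (B)(ii), for $3+\delta$ in place of $3$ in (D)(i), and for a further cross moment in (D)(iii). They also assume that $Y_t$ is strongly mixing at a given rate.

\begin{theorem}[Asymptotic normality]\label{thmAN}
Under Assumptions 1 and 2,
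\begin{equation}\label{eqAN}
\sqrt T\,A_T^{-1/2}D_T(\hat\theta_T-\theta^0)\dto N(0,I).
\end{equation}
If Assumption 1(C) is dropped, then (\ref{eqAN}) holds if and only if $\hat\theta_T\pto\theta^0$.
\end{theorem}

The proof, in Appendix A, applies unchanged to any estimator that minimizes $L_T$ to within $o_p(1/T)$.

\section{Conclusion}\label{sCONC}

The kink in the FZ0 loss always bends in the convex direction. Together with the martingale structure of a correctly specified model, this reduces the asymptotic theory to a calculation in one dimension. Given consistency and a law of large numbers, the quadratic expansion uses only the three properties in Lemma \ref{lemLoss}, so it is available for any other loss that has them. Like PZC's theorem, ours requires $v_t$ and $e_t$ to be smooth in $\theta$, and so does not cover recursions that are themselves discontinuous in the parameter.

\section*{Appendix A: Proofs}

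Conditional expectations of functions of $Y_t$ are computed by integrating against $f_t$, so they are jointly measurable in any parameter. We use the function of Rockafellar and Uryasev (2000), $S_t(v)=\alpha^{-1}\E_{t-1}[(v-Y_t)_+]-v$, which satisfies
\begin{equation}\label{eqS}
S_t'(v)=F_t(v)/\alpha-1,\qquad S_t(\mathrm{VaR}_t)=-\mathrm{ES}_t .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmC}]
This is the standard argument. With $x=\mathrm{ES}_t/e_t(\theta)>0$,
\[
\E_{t-1}[\ell_t(\theta)-\ell_t(\theta^0)]=\frac{S_t(v_t(\theta))-S_t(\mathrm{VaR}_t)}{-e_t(\theta)}+(x-1-\log x).
\]
Both terms are continuous in $\theta$ and, by (\ref{eqS}), nonnegative. Both vanish only if $(v_t(\theta),e_t(\theta))=(\mathrm{VaR}_t,\mathrm{ES}_t)$. In the first case of Assumption 1(C) we have $Q=\E\ell_t$ for every $t$, so $Q$ is lower semicontinuous by Fatou's lemma and has $\theta^0$ as its only minimizer by 1(B)(iv). In the second case these properties are given. By compactness, $Q-Q(\theta^0)$ is bounded away from zero outside any neighborhood of $\theta^0$. But $Q(\hat\theta_T)-Q(\theta^0)\le2\sup_\Theta|L_T-Q|\pto0$.
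\end{proof}

From now on we translate the parameter so that $\theta^0=0$, and shrink $\N$ to an open ball about $0$ of radius $\rho\le1$. The constant $C$ may change from line to line and depends only on $\alpha$, $\delta$ and $K$. The first lemma is calculus, and is proved in Appendix B.1.

\begin{lemma}\label{lemLoss}
Under Assumption 2(A)--(D) there are random variables $B_t$ with $\E B_t\le C$ such that, for all $\theta,\tau\in\N$:

(a) $\ell_t(\tau)\ge\ell_t(\theta)+g_t(\theta)'(\tau-\theta)-\frac12B_t\|\tau-\theta\|^2$;

(b) $\|\E_{t-1}[g_t(\theta)]-d_t\theta\|\le B_t\|\theta\|^2$ and $\|d_t\|\le B_t$;

(c) $\E\|g_t(\theta)\|^{2+\delta}\le C$.
\end{lemma}

Part (a) says that $\ell_t(\theta)+\frac12B_t\|\theta\|^2$ is convex on $\N$, with subgradient $g_t(\theta)+B_t\theta$. Let $\bar g_T$, $\bar d_T$ and $\bar B_T$ be the averages of $g_t(0)$, $d_t$ and $B_t$ over $t\le T$. Then $\bar B_T=O_p(1)$. By (b) and (c) the $g_t(0)$ are martingale differences with bounded variances, so $\E\bar g_T=0$ and $\bar g_T=O_p(T^{-1/2})$. Our task is to bound the remainder
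\begin{equation}\label{eqW}
W_T(\theta)=L_T(\theta)-L_T(0)-\bar g_T'\theta-\tfrac12\theta'\bar d_T\theta .
\end{equation}
We first do so along one ray, at all scales at once.

\begin{lemma}\label{lemRay}
Under Assumption 2(A)--(D), for each unit vector $u$ there are random variables $J_T(u)\ge0$ with $\E J_T(u)\to0$ such that
\[
|W_T(su)|\le r^2\big(J_T(u)+r\bar B_T\big)\qquad\text{whenever } 0\le s\le r\ \text{ and }\ T^{-1/2}\le r<\rho .
\]
\end{lemma}

\begin{proof}
For $0\le z<\rho$ put $\xi_t(z)=u'(g_t(zu)-g_t(0))$. Adding Lemma \ref{lemLoss}(a) for the pairs $(0,zu)$ and $(zu,0)$ gives $\xi_t(z)\ge-B_tz$. Thus $|\xi_t(z)|\le\xi_t(z)+2B_tz$, and (b) gives $\E|\xi_t(z)|\le Cz$. By H\"older's inequality and (c), with $\gamma=\delta/(2+2\delta)$,
\[
\E[\xi_t(z)^2]\le\big(\E|\xi_t(z)|\big)^{\delta/(1+\delta)}\big(\E|\xi_t(z)|^{2+\delta}\big)^{1/(1+\delta)}\le Cz^{2\gamma}.
\]
The terms of $M_T(z)=T^{-1}\sum_{t=1}^T\{\xi_t(z)-\E_{t-1}\xi_t(z)\}$ are orthogonal, so $\E|M_T(z)|\le CT^{-1/2}z^\gamma$. Define
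\[
J_T(u)=\int_0^\rho\frac{|M_T(z)|}{\max\{z^2,1/T\}}\,dz .
\]
Substituting $z=y/\sqrt T$ and using $0<\gamma<1$, we get
\[
\E J_T(u)\le CT^{-\gamma/2}\int_0^\infty\frac{y^\gamma}{\max\{y^2,1\}}\,dy\to0 .
\]
A convex function of one variable is the integral of any selection of its subgradients, so (a) gives $\ell_t(su)-\ell_t(0)=\int_0^su'g_t(zu)\,dz$. Hence, by (b),
\[
|W_T(su)|=\bigg|\int_0^s\frac1T\sum_{t=1}^T\{\xi_t(z)-z\,u'd_tu\}\,dz\bigg|\le\int_0^r\big(|M_T(z)|+\bar B_Tz^2\big)\,dz .
\]
The claim follows because $\max\{z^2,1/T\}\le r^2$ for $z\le r$.
\end{proof}

The next lemma is deterministic, and takes us from finitely many rays to a ball.

\begin{lemma}\label{lemGrid}
Let $B\ge0$ and let $\varphi(x)+B\|x\|^2$ be convex on the closed unit ball of $\mathbb{R}^p$. For $0<\eta\le1/6$, let $m$ be the maximum of $|\varphi|$ over the points of the grid $(\eta/\sqrt p)\mathbb{Z}^p$ in that ball. Then $|\varphi(x)|\le3(m+B\eta^2)$ for $\|x\|\le1/2$.
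\end{lemma}

\begin{proof}
For a convex combination $x=\sum_j\lambda_jx_j$, the hypothesis gives
\begin{equation}\label{eqJensen}
\varphi(x)\le\sum\nolimits_j\lambda_j\varphi(x_j)+B\sum\nolimits_j\lambda_j\|x_j-x\|^2 .
\end{equation}
Any $x$ with $\|x\|\le1-\eta$ is a convex combination of the vertices of a grid cube of diameter $\eta$, so $\varphi(x)\le m+B\eta^2$. If $\|x\|\le1/2$, let $z$ be one of these vertices and put $y=2z-x$. Then $\|y\|\le1/2+2\eta\le1-\eta$, and (\ref{eqJensen}) applied to $z=(x+y)/2$ gives $\varphi(x)\ge2\varphi(z)-\varphi(y)-2B\eta^2\ge-3(m+B\eta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmAN}]
Since $A_T$ and $D_T^{-1}$ are bounded, (\ref{eqAN}) implies consistency. In view of Theorem \ref{thmC}, it remains to derive (\ref{eqAN}) from $\hat\theta_T\pto0$ without using Assumption 1(C).

\medskip\noindent\textbf{Step 1: $\bar d_T-D_T\pto0$.} Fix a unit vector $u$ and $r\in(0,\rho)$. Evaluate (\ref{eqW}) at $ru$ and subtract expectations. By Assumption 1(A) and $\bar g_T\pto0$,
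\[
\tfrac12r^2\,u'(\bar d_T-D_T)u=\E W_T(ru)-W_T(ru)+o_p(1).
\]
Lemma \ref{lemRay} gives $\limsup_T\E|W_T(ru)|\le Cr^3$. By Markov's inequality, for each $\epsilon>0$,
\[
\limsup_T\Pr\big[|u'(\bar d_T-D_T)u|>\epsilon\big]\le Cr/\epsilon .
\]
Let $r\to0$. The claim follows because $u$ is arbitrary and the matrices are symmetric.

\medskip\noindent\textbf{Step 2: expansion at the scale of the estimator.} The quadratic $q_T(\theta)=\bar g_T'\theta+\frac12\theta'D_T\theta$ is minimized at $\theta_T^*=-D_T^{-1}\bar g_T=O_p(T^{-1/2})$. Put
\[
r_T=2\max\{\|\hat\theta_T\|,\|\theta_T^*\|,T^{-1/2}\},\qquad\varphi_T(x)=r_T^{-2}W_T(r_Tx)\quad\text{for }\|x\|\le1 .
\]
Since $r_T\pto0$, we may work on the event $r_T<\rho$. By Lemma \ref{lemLoss}(a) and $\|\bar d_T\|\le\bar B_T$, the function $\varphi_T(x)+\bar B_T\|x\|^2$ is convex. Lemma \ref{lemRay} holds for all $r$ simultaneously, so we may take $r=r_T$. For each fixed $x\ne0$ this gives
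\[
|\varphi_T(x)|\le J_T(x/\|x\|)+r_T\bar B_T=o_p(1),
\]
and $\varphi_T(0)=0$. Lemma \ref{lemGrid} now yields $\sup_{\|x\|\le1/2}|\varphi_T(x)|\le o_p(1)+3\bar B_T\eta^2$ for every fixed $\eta\le 1/6$. As $\bar B_T=O_p(1)$, the supremum is $o_p(1)$. Together with Step 1,
\begin{equation}\label{eqExp}
\sup_{\|\theta\|\le r_T/2}|L_T(\theta)-L_T(0)-q_T(\theta)|=o_p(r_T^2).
\end{equation}

\medskip\noindent\textbf{Step 3: completing the square.} Both $\hat\theta_T$ and $\theta_T^*$ lie in the ball in (\ref{eqExp}), and $L_T(\hat\theta_T)\le L_T(\theta_T^*)$. Therefore
\[
\tfrac12(\hat\theta_T-\theta_T^*)'D_T(\hat\theta_T-\theta_T^*)=q_T(\hat\theta_T)-q_T(\theta_T^*)\le o_p(r_T^2),
\]
and Assumption 2(E) gives $\|\hat\theta_T-\theta_T^*\|=o_p(r_T)$. The definition of $r_T$ then implies $r_T\le o_p(r_T)+O_p(T^{-1/2})$, so $r_T=O_p(T^{-1/2})$. Since $D_T$ is bounded,
\[
\sqrt T\,D_T\hat\theta_T=-\sqrt T\,\bar g_T+o_p(1).
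\]
Multiply by $A_T^{-1/2}$, which is bounded for large $T$ (Appendix B.2), and apply Assumption 2(F).
\end{proof}

\section*{Appendix B: Derivations}

\subsection*{Appendix B.1: Calculations for the FZ0 loss function}

\begin{proof}[Proof of Lemma \ref{lemLoss}]
We use one $\F_{t-1}$-measurable envelope,
\[
U_t=1+|e_t(0)|+V_{1t}+H_{1t}+V_{2t}^{1/2}+H_{2t}^{1/2}.
\]
The definition of ES and $v_t(0)\le0$ give $|v_t(0)|\le|e_t(0)|\le\alpha^{-1}\E_{t-1}|Y_t|$. Hence $\E U_t^3\le C$, and on $\N$ we have $|v_t|\le|e_t(0)|+V_{1t}\le U_t$ and $|e_t|\le U_t$. Since $|1/e_t|\le K$, the vectors $a_t$ and $b_t$ in (\ref{eqScore}) are bounded on $\N$ by $CU_t$, and their Jacobians by $CU_t^2$. Take $B_t=CU_t^2(U_t+|Y_t|)$ with $C$ large. Its mean is bounded, by H\"older's inequality.

(a) Differentiating (\ref{eqScore}) with $i$ fixed gives $\|\nabla^2\ell_t^i\|\le B_t$ on $\N$. Choose $i=\mathbf{1}\{Y_t\le v_t(\theta)\}$. By (\ref{eqMax}) and Taylor's theorem,
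\[
\ell_t(\tau)\ge\ell_t^i(\tau)\ge\ell_t(\theta)+g_t(\theta)'(\tau-\theta)-\tfrac12B_t\|\tau-\theta\|^2 .
\]

(b) We have $\E_{t-1}g_t=a_t\phi_t+b_t\psi_t$, where $\phi_t=F_t(v_t)/\alpha-1$ and $\psi_t=S_t(v_t)+e_t$. By (\ref{eqS}), $\phi_t(0)=\psi_t(0)=0$ and
\[
\nabla\phi_t=\alpha^{-1}f_t(v_t)\nabla v_t,\qquad\nabla\psi_t=\phi_t\nabla v_t+\nabla e_t .
\]
As $|\phi_t|\le1/\alpha$ and $f_t$ is bounded and Lipschitz, both gradients are bounded by $CU_t$ and are Lipschitz with constant $CU_t^2$. Thus
\[
a_t(\theta)\phi_t(\theta)-a_t(0)\nabla\phi_t(0)'\theta=\{a_t(\theta)-a_t(0)\}\phi_t(\theta)+a_t(0)\{\phi_t(\theta)-\nabla\phi_t(0)'\theta\}
\]
has norm at most $CU_t^3\|\theta\|^2$, and the same holds with $(b_t,\psi_t)$ in place of $(a_t,\phi_t)$. Finally, $a_t(0)\nabla\phi_t(0)'+b_t(0)\nabla\psi_t(0)'=d_t$, which also shows that $\|d_t\|\le CU_t^2$.

(c) Put $k=2+\delta<3$. By (\ref{eqScore}), $\|g_t\|\le C(V_{1t}+H_{1t}+H_{1t}|Y_t|+H_{1t}|v_t|)$. The first two terms have bounded $k$th moments by Assumption 2(D)(i). So does the third, by 2(B)(ii), 2(D)(iii) and $H_{1t}^k\le1+H_{1t}^{3+\delta}$. For the fourth, separating the cases $V_{1t}>1$ and $V_{1t}\le1$ gives
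\[
(H_{1t}|v_t|)^k\le V_t^kV_{1t}H_{1t}^k+H_{1t}^k(1+|e_t(0)|)^k .
\]
This has bounded mean by 2(D)(i)--(ii) and the conditional Jensen inequality, which gives $\E[H_{1t}^k|e_t(0)|^k]\le\alpha^{-k}\E[H_{1t}^k|Y_t|^k]$.
\end{proof}

\subsection*{Appendix B.2: A lower bound for the score variance}

Uniform nonsingularity of $A_T$ is often taken to be part of a central limit assumption such as 2(F). Here it follows from Assumption 2(A)--(E). Fix a unit vector $u$, evaluate everything at $\theta=0$, and write $a=u'a_t$, $b=u'b_t$ and $\sigma_t^2=\E_{t-1}[(u'g_t)^2]$.

On $\{Y_t\le v_t\}$, which has conditional probability $\alpha$, the variable $u'g_t$ is affine in $Y_t$ with slope $-b/\alpha$. An interval of length $\alpha/(2K)$ has conditional probability at most $\alpha/2$. So $|u'g_t|\ge|b|/(4K)$ with conditional probability at least $\alpha/2$, and $|b|\le C\sigma_t$. On $\{Y_t>v_t\}$, which has conditional probability $1-\alpha$, we have $u'g_t=-a-b(v_t-e_t)$. Hence $|a+b(v_t-e_t)|\le C\sigma_t$, and $|a|\le CU_t\sigma_t$. It follows that
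\[
u'd_tu=\alpha^{-1}f_t(v_t)|e_t|a^2+e_t^2b^2\le CU_t^3\sigma_t^2 .
\]
For any $R>0$, use this bound when $U_t\le R$, and use $u'd_tu\le CU_t^2\le CU_t^3/R$ otherwise. Taking expectations and averaging gives $u'D_Tu\le CR^3\,u'A_Tu+C/R$. Choose $R$ so that $C/R$ is half the lower bound in Assumption 2(E). Then $u'A_Tu$ is bounded away from zero, uniformly in $u$ and in large $T$.

\subsection*{Appendix B.3: The role of Assumption 1(C)}

Let $Y_t$ be \textit{iid} standard Normal, with VaR $v^*$ and ES $e^*$. Take $\Theta=[-2,2]$, $\theta^0=1$ and
\[
(v_1,e_1)=(v^*,e^*)\exp(\theta-1),\qquad(v_t,e_t)=(v^*,e^*)\exp(\theta^2-1)\quad\text{for }t\ge2 .
\]
The losses are \textit{iid} from $t=2$ on, the envelopes are constants, and $d_t\ge1$. All the conditions listed in PZC's Assumptions 1 and 2 hold, with the sign of $\theta$ identified by the first date alone. On $\{Y_1>0\}$, however, $\ell_1(\theta)$ equals $\theta$ plus a constant, so $L_T(-\theta)<L_T(\theta)$ for every $\theta>0$. Thus $\Pr[\hat\theta_T\le0]\ge1/2$ for all $T$, and both consistency and (\ref{eqAN}) fail.

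\begin{thebibliography}{99}
\bibitem{AG} Andersen, P.K. and R.D. Gill, 1982, Cox's regression model for counting processes: a large sample study, \textit{Annals of Statistics}, 10, 1100--1120.

\bibitem{Br} Brunel, V.-E., 2025, Asymptotics of constrained M-estimation under convexity, \texttt{arXiv:2511.04612}.

\bibitem{CTH} Cai, P., K.M. Tan and X. He, 2026, Estimation and inference for the joint autoregressive quantile-expected shortfall model, \texttt{arXiv:2610.25730}.

\bibitem{DD} Davis, D. and D. Drusvyatskiy, 2018, Graphical convergence of subgradients in nonconvex optimization and learning, \texttt{arXiv:1810.07590}.

\bibitem{DB} Dimitriadis, T. and S. Bayer, 2019, A joint quantile and expected shortfall regression framework, \textit{Electronic Journal of Statistics}, 13, 1823--1871.

\bibitem{DH} Dimitriadis, T. and Y. Hoga, 2022, Dynamic CoVaR modeling and estimation, \texttt{arXiv:2206.14275}.

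\bibitem{EM} Engle, R.F. and S. Manganelli, 2004, CAViaR: conditional autoregressive value at risk by regression quantiles, \textit{Journal of Business \& Economic Statistics}, 22, 367--381.

\bibitem{FZ} Fissler, T. and J.F. Ziegel, 2016, Higher order elicitability and Osband's principle, \textit{Annals of Statistics}, 44, 1680--1707.

\bibitem{Ha} Haberman, S.J., 1989, Concavity and estimation, \textit{Annals of Statistics}, 17, 1631--1661.

\bibitem{HP} Hjort, N.L. and D. Pollard, 1993, Asymptotics for minimisers of convex processes, research report, available as \texttt{arXiv:1107.3806}.

\bibitem{Hu} Huber, P.J., 1967, The behavior of maximum likelihood estimates under nonstandard conditions, \textit{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, Vol.~1, 221--233.

\bibitem{Kn} Knight, K., 1998, Limiting distributions for $L_1$ regression estimators under general conditions, \textit{Annals of Statistics}, 26, 755--770.

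\bibitem{NM} Newey, W.K. and D. McFadden, 1994, Large sample estimation and hypothesis testing, \textit{Handbook of Econometrics}, Vol.~IV, Elsevier.

\bibitem{Ni} Niemiro, W., 1992, Asymptotics for M-estimators defined by convex minimization, \textit{Annals of Statistics}, 20, 1514--1533.

\bibitem{NL} Noh, J. and S. Lee, 2015, Quantile regression for location-scale time series models with conditional heteroscedasticity, \texttt{arXiv:1401.0688}.

\bibitem{OH} Oberhofer, W. and H. Haupt, 2016, Asymptotic theory for nonlinear quantile regression under weak dependence, \textit{Econometric Theory}, 32, 686--713.

\bibitem{PZC} Patton, A.J., J.F. Ziegel and R. Chen, 2017, Dynamic semiparametric models for expected shortfall (and value-at-risk), \texttt{arXiv:1707.05108}. Revised version in \textit{Journal of Econometrics}, 211 (2019), 388--413.

\bibitem{P85} Pollard, D., 1985, New ways to prove central limit theorems, \textit{Econometric Theory}, 1, 295--313.

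\bibitem{P91} Pollard, D., 1991, Asymptotics for least absolute deviation regression estimators, \textit{Econometric Theory}, 7, 186--199.

\bibitem{RU} Rockafellar, R.T. and S. Uryasev, 2000, Optimization of conditional value-at-risk, \textit{Journal of Risk}, 2, 21--41.

\bibitem{Ru} Ruan, F., 2024, On the uniform convergence of subdifferentials in stochastic optimization and learning, \texttt{arXiv:2405.10289}.

\bibitem{We} Weiss, A.A., 1991, Estimating nonlinear dynamic models using least absolute error estimation, \textit{Econometric Theory}, 7, 46--68.
\end{thebibliography}

\end{document}
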